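# The Optimal Information Leakage of Decentralized Learning on Zero-Sum Two-Player Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a player must find out about an unknown zero-sum stochastic game in order to learn her own minimax policy. Hiding the opponent's actions is often said to protect privacy, but rewards and transitions remain visible. We measure leakage by the mutual information between the game and everything a player sees. With $n$ actions per player and $D$ observable outcomes per step, we prove that the optimal leakage at accuracy $\epsilon$ has leading term

$$\big(n-1+n(D-n)_+\big)\log(1/\epsilon)\quad\text{per state},$$

up to a single additive $4(D-1)\log(1/\epsilon)$ for the whole game. The lower bound holds near every positive, completely mixed game, even with a trusted mediator. The upper bound holds for almost every game. It is attained in $\widetilde{\mathcal O}(\epsilon^{-2})$ rounds with no side channel, shared randomness or computational assumption. When $D\le n$, a player learns at most her own output, four outcome distributions, and a number of further bits that does not depend on $\epsilon$. By contrast, algorithms in which she randomizes independently of her opponent leak at least $n(D-1)\log(1/\epsilon)$ per state, to leading order.

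## 1. Introduction

Multi-agent reinforcement learning often brings together parties that want to improve their own decisions without disclosing them. The basic competitive model is the zero-sum two-player stochastic game (Shapley, 1953). In decentralized learning of such a game, a player sees the states, the rewards and her own actions, but not those of her opponent.

Guo et al. (2021) propose an actor critic algorithm of this kind and argue that it preserves the privacy of both players. They do not quantify this claim, and hidden actions alone do not establish it. Each update of their critic uses fresh samples of the transition kernel, averaged over the opponent's current policy. As that policy changes, a player sees more and more such averages. If it is a deterministic best response, she sees exactly what the chosen actions do. This suggests a question: *how much must a player find out about the game in order to learn her own minimax policy?*

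In this paper, we answer the question for players who follow the algorithm but draw every possible inference from what they see. Let $S$ be the number of states, $n$ the number of actions of each player, and $D$ the number of possible outcomes of a step. The table gives the coefficient of $S\log(1/\epsilon)$ in the leakage.

| Type of algorithm | Coefficient | Order when $D=n$ |
|---|---|---|
| Actions are visible | at least $n^2(D-1)$ | $n^3$ |
| Actions are hidden and independently randomized | at least $n(D-1)$ | $n^2$ |
| Best decentralized algorithm | between $\Lambda$ and $\Lambda+4(D-1)/S$ | $n$ |

Here
$$\Lambda=n-1+n(D-n)_+ . \tag{1.1}$$
The term $n-1$ is the dimension of the player's own policy at a state. The second term counts the directions in which her observations cannot be disguised by mixing the opponent's actions.

**Contribution.** (1) We give a decentralized algorithm with the leakage in the last row. The players explore with correlated actions whose joint law neither of them knows, and they create this correlation by playing the game itself. (2) We prove all three lower bounds. In particular, the leakage per state can be reduced to the player's own policy exactly when $D\le n$. (3) We show that near a generic completely mixed game with $n\ge3$, the algorithm reveals only boundedly many bits about the opponent's minimax policy, for every $D$.

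**Related work.** Learning without seeing the opponent's actions is studied by Daskalakis et al. (2020), Guo et al. (2021), Wei et al. (2021), Cai et al. (2023), Asadi et al. (2026) and Liu et al. (2026). These works bound regret or sample complexity. We know of no earlier bound on what a player necessarily infers in this setting. Qiao & Wang (2024) use differential privacy to protect individual trajectories, which does not prevent the game from being learned.

The closest algorithmic work is Sakuma et al. (2008), which uses encryption to perform reinforcement learning on data divided among agents. This protects the computation, whereas we must also control what is revealed as the data are collected. Cryptography replaces a mediator for a known game in Dodis et al. (2000), and Lehrer (1991) generates correlation from the signals of a repeated game.

Several of our tools are standard. Secure computation from oblivious transfer is due to Goldreich et al. (1987). Our transfer protocol adapts Crépeau & Kilian (1988) and Kilian (2000). Randomly shifted rounding is used as in Impagliazzo et al. (2022). Measuring the information gained beyond one's output goes back to Bar-Yehuda et al. (1993), and the cost of $\frac12\log N$ per parameter for $N$ samples is classical (Clarke & Barron, 1990). The new parts are the secretly correlated exploration, its analysis, and the matching lower bound.

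**Notations.** We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. Entropy $H$ and mutual information $I$ are in nats, and $\|\cdot\|$ is the Euclidean norm. The symbol $\mathcal O$ hides absolute constants. The symbol $\mathcal O_*$ hides constants that may depend on anything except $\epsilon$, as $\epsilon\to0$.

## 2. Background

The game has a set $\mathcal S$ of $S$ states and a discount factor $\gamma\in[0,1)$. At state $s$, player 1 (she) chooses $a\in[n]$ and player 2 (he) chooses $b\in[n]$. Both then observe an outcome $o\in[D]$ drawn from $P(\cdot\,|\,s,a,b)$. We assume $n,D\ge2$.

The outcome determines a reward $r(s,o)\in[0,1]$ for player 1 and a next state $f(s,o)$. The maps $r$ and $f$ are known, and we identify the game with the unknown kernel $P$. Rewards are attached to outcomes because a reward that takes a different value for each action pair would itself disclose the opponent's action.

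### 2.1. Minimax Equilibrium

Let $V^{\pi^1,\pi^2}(s)\in[0,1]$ be the expected discounted reward of two stationary policies, multiplied by $1-\gamma$. The minimax value $V^*$ is the unique solution of
$$V^*(s)=\operatorname{val}(Q_s),\qquad Q_s(a,b)=\sum_oP(o\,|\,s,a,b)\,u_s(o),\qquad u_s(o)=(1-\gamma)r(s,o)+\gamma V^*(f(s,o)). \tag{2.1}$$
Optimal strategies of the matrix games $Q_s$ form minimax policies $\pi^1_*,\pi^2_*$ (Shapley, 1953). The gap of a policy of player 1 is
$$\operatorname{gap}^1(\pi)=\max_s\Big[V^*(s)-\min_{\pi^2}V^{\pi,\pi^2}(s)\Big],$$
and $\operatorname{gap}^2$ is defined symmetrically.

### 2.2. Protocols and Leakage

A protocol plays rounds $(s_t,a_t,b_t,o_t)$ and ends by giving each player $p$ a policy $\widehat\pi^p$. The *view* $\mathcal V^p$ consists of that player's private coins, own actions and output, together with all states and outcomes. The protocol is *$\epsilon$-accurate* at $P$ if $\mathbb E[\operatorname{gap}^p(\widehat\pi^p)]\le\epsilon$ for both players.

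In a *decentralized* protocol, the states follow a fixed schedule, as in a generative model. Each player's actions and output are functions of that player's own coins and past observations. There is no other communication.

In a *mediated* protocol, a third party chooses the states, actions, stopping time and outputs. It may randomize and sees all past play, but it does not know $P$. This class includes decentralized protocols, protocols with side channels, and learning along trajectories.

When $P$ is drawn from a prior, the *leakage* to player $p$ is $I(P;\mathcal V^p)$. The opponent's minimax policy, its critic and the effects of the opponent's actions are determined by $P$, so the leakage bounds the information about each of them.

### 2.3. Secure Computation

A *message* delivers one bit from one player to the other. In an *oblivious transfer*, player 1 supplies bits $z_0,z_1$, player 2 supplies a bit $c$, and player 2 receives $z_c$. Nothing else is delivered. We use the following unconditional result.

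**Fact 2.1** (Goldreich et al., 1987; Goldreich, 2004, §7.3). Consider a Boolean circuit with $g$ wires, each of whose inputs and outputs belongs to one player. Some protocol delivers the outputs using $\mathcal O(g)$ private coins and a fixed sequence of $\mathcal O(g)$ messages and oblivious transfers. For any inputs, the joint law of the coins that a player tosses and the bits that she receives depends only on her own input and output.

We call this *secure evaluation*. A *hidden coin* in a circuit is the XOR of two fair coins, one supplied by each player.

## 3. Algorithm

The algorithm collects one batch of data and solves the empirical game by secure evaluation. What remains to be controlled is the batch itself.

When player 1 uses action $a$ at state $s$, she sees a mixture of the $n$ distributions $P(\cdot\,|\,s,a,b)$. We make the mixing weights random, secret, and different for each $a$. If $D\le n$, this generically moves the mixture in every possible direction. She may then estimate the mixture as accurately as she likes without learning much about $P$.

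Let $\Gamma$ be the power of two in $[2n^2,4n^2)$. Let $M$ be the least power of two that is at least $16SDn^3/((1-\gamma)\epsilon)$. Put $N=M^2$ and $R=\lceil16n/((1-\gamma)\epsilon)\rceil$. The *mask* at state $s$ is the distribution on action pairs given by
$$\sigma_s(a,b)=\frac{M+U_{s,a,b}}{\Gamma M}\quad\text{for }(a,b)\ne(1,1), \tag{3.1}$$
where the $U_{s,a,b}$ are independent and uniform on $\{0,\dots,M-1\}$. The pair $(1,1)$ receives the remaining mass. Every entry is at least $1/\Gamma$, and $\sigma_s$ can be sampled exactly with fair coins.

> **Algorithm 1** Decentralized Learning with Secret Masks
>
> 1. Calibrate the corner (§3.1).
> 2. Securely evaluate the circuit *Deal*. Using hidden coins, it draws the masks and then $N$ independent pairs from each $\sigma_s$. Player 1 receives the first coordinates and player 2 the second. Neither receives the masks.
> 3. At each state, play the $N$ pairs in order.
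> 4. Securely evaluate the circuit *Solve* on the two lists of actions and the outcomes. It performs the following steps.
>    - Compute the empirical kernel $\widehat P$, taken to be uniform at unplayed triples.
>    - Draw a hidden uniform $\tau\in\{0,\dots,\Gamma-1\}$ and set $Z=\lfloor(\lfloor M\widehat P\rfloor+\tau)/\Gamma\rfloor$ entrywise.
>    - Project each vector $\Gamma Z(\cdot\,|\,s,a,b)/M$ onto the simplex to obtain a kernel $\bar P$.
>    - Compute deterministically two policies with gap at most $\epsilon/8$ in $\bar P$. Round them to policies whose entries are multiples of $1/R$, and give each player only that player's policy.

The last step can use value iteration with linear programming at finite precision. Hence the two circuits have $g=\epsilon^{-2}\operatorname{poly}(S,n,D,(1-\gamma)^{-1},\log(1/\epsilon))$ wires in total.

### 3.1. Messages and Transfers Through the Game

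Fix a state $s_0$. The *corner* $W$ consists of the four distributions $P(\cdot\,|\,s_0,a,b)$ with $a,b\in\{1,2\}$. Write $w_{ab}=P(1\,|\,s_0,a,b)$ and suppose, for a known $\kappa>0$, that
$$\min_{a,b\le2}w_{ab}\ge\kappa,\qquad|\Delta|\ge\kappa,\quad\text{where }\Delta=w_{11}w_{22}-w_{12}w_{21}. \tag{3.2}$$
All rounds in this subsection are played in the corner. Let $m=\lceil C\kappa^{-2}\log(g/(\kappa\epsilon))\rceil$ for a large absolute constant $C$.

**Calibration.** The players play each of the four pairs $m$ times in a fixed order. Both obtain the same estimates $\widehat w_{ab}$ and $\widehat\Delta$.

**Messages.** Let $b$ maximize $|\widehat w_{1b}-\widehat w_{2b}|$. To send a bit $z$, player 1 plays $1+z$ for $m$ rounds while player 2 plays $b$. He decodes according to which of $\widehat w_{1b},\widehat w_{2b}$ is nearer to the frequency of outcome 1. The other direction is symmetric.

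**Transfers.** In a *trial*, the players toss private coins $X$ and $Y$. Over two rounds, player 1 plays $(1+X,2-X)$ and player 2 plays $(1+Y,2-Y)$. If $\widehat\Delta<0$, he then replaces $Y$ by $1-Y$. A *block* consists of two trials, with coins $(X,Y)$ and $(X',Y')$. It *succeeds* if all four outcomes equal 1.

> **Algorithm 2** The Subroutine *Transfer*$(z_0,z_1;c)$
>
> 1. Play $\lceil4m/\kappa^4\rceil$ blocks. For each block $i$, player 1 sends $X_i\oplus X_i'$.
> 2. Player 2 labels a successful block *clear* if this bit equals $Y_i\oplus Y_i'$, and *erased* otherwise.
> 3. He chooses a uniform $m$-set $I_c$ of clear blocks and a uniform $m$-set $I_{1-c}$ of erased blocks. If either choice is impossible, both sets are empty. He sends the indicator vectors of $I_0$ and $I_1$.
> 4. Player 1 sends $z_j\oplus X_i$ for $j\in\{0,1\}$ and $i\in I_j$, or $2m$ zeros if the sets are empty.
> 5. Player 2 decodes the majority of $(z_c\oplus X_i)\oplus Y_i$ over $i\in I_c$.

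Malformed strings are read as fixed defaults. Algorithm 1 is then a decentralized protocol with a fixed number $T=\mathcal O(gm^2\kappa^{-4})$ of rounds.

For the analysis, we define the *corrected run*. It plays the same rounds, but every message and transfer delivers the intended bit, whatever is decoded. The real and corrected runs agree until the first decoding error.

**Lemma 3.1.** Under (3.2), the corrected run has the following properties.

(a) The probability of any decoding error is at most $\epsilon/(4T)$.

(b) Given the calibration, the law of what player 1 sees during a transfer does not depend on $c$. The law of what player 2 sees does not depend on $z_{1-c}$.

*Proof.* Given in §A.1. □

## 4. Theoretical Results

The upper bound uses the first of the following assumptions, and the lower bound uses the second.

**Assumption 4.1** ($\kappa$-Nondegeneracy). All entries of $P$ are at least $\kappa$, and (3.2) holds. Let $d=\min\{n,D\}$. For every $(s,a)$, the $D\times d$ matrix with columns $P(\cdot\,|\,s,a,b)$, $b\le d$, has smallest singular value at least $\kappa$. The same holds with the players exchanged.

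Almost every kernel satisfies Assumption 4.1 for some $\kappa>0$, since the exceptions lie in the zero sets of finitely many nonzero polynomials.

**Assumption 4.2** (Completely Mixed Game). All entries of the kernel are positive. Every $Q_s$ has a unique equilibrium, in which both strategies have full support.

This is an open condition by Lemma 5.4. For an example, suppose that each state has an outcome with reward above $1/2$ and one with reward below $1/2$. Let $\delta_s$ be the difference of their unit vectors, and let $p_s$ be a positive distribution with mean reward $1/2$. For small $t>0$, take $P(\cdot\,|\,s,a,b)=p_s+t(\mathbb 1\{a=b\}-1/n)\delta_s$. Then $V^*\equiv1/2$, and $Q_s$ is a constant plus a positive multiple of the identity.

### 4.1. Main Theorems

**Theorem 4.3** (Upper Bound). Algorithm 1 is $\epsilon$-accurate at every $\kappa$-nondegenerate game and uses
$$T=\epsilon^{-2}\operatorname{poly}\big(S,n,D,(1-\gamma)^{-1},\kappa^{-1},\log(1/\epsilon)\big)$$
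rounds. For every prior on such games and each player $p$,
$$I(P;\mathcal V^p)\le\big(S\Lambda+4(D-1)\big)\log(1/\epsilon)+\mathcal O_*(\log\log(1/\epsilon)), \tag{4.1}$$
$$I(P;\mathcal V^p\,|\,W,\widehat\pi^p)\le Sn(D-n)_+\log M+\mathcal O\big(SnD\log(nD/\kappa)\big). \tag{4.2}$$

When $D\le n$, the bound (4.2) is independent of $\epsilon$. It is also smaller than the number of parameters of the game by a factor of order $n$, up to a logarithm.

We say that player 1 *randomizes independently* if the following holds, for a constant $c_0>0$, in the first $\epsilon^{-2}$ rounds at each state. Given the whole past and $b_t$, her action has a law $x_t$ that is determined by her past view and has all entries at least $c_0$.

This describes energy-based actors for as long as their logits stay bounded. For example, Guo et al. (2021) target $\epsilon\asymp K^{-1/2}$ in $K$ iterations, and their logits stay bounded throughout the first $\sqrt K$ batches, each of size $\Omega(K)$.

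**Theorem 4.4** (Lower Bound). Let $P_0$ satisfy Assumption 4.2, and let $\mathcal B$ be a sufficiently small closed ball of kernels around $P_0$. Draw $P$ uniformly from the concentric ball of half the radius. Every mediated protocol that is $\epsilon$-accurate on $\mathcal B$ satisfies
$$I(P;\mathcal V^1)\ge S\Lambda'\log(1/\epsilon)-\mathcal O_*(\log\log(1/\epsilon)),$$
where

1. $\Lambda'=\Lambda$ in general;
2. $\Lambda'=n(D-1)$ if player 1 randomizes independently;
3. $\Lambda'=n^2(D-1)$ if her view includes the actions of player 2.

The hidden constant depends on the protocol only through $c_0$. The same statements hold for player 2.

Both theorems apply near almost every $P_0$ satisfying Assumption 4.2. A mediator could run *Deal* and *Solve* without the corner, and the proof of (4.1) then gives exactly $S\Lambda$. Thus $S\Lambda$ is the optimal coefficient with a mediator. Full decentralization adds at most $4(D-1)$, however many states and actions there are.

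For $D>n$, information beyond a player's own policy must leak. It need not pin down the opponent's policy.

**Proposition 4.5.** Let $n\ge3$, and let $P_0$ be $2\kappa$-nondegenerate and satisfy Assumption 4.2. If $P$ is uniform on a sufficiently small ball around $P_0$, then Algorithm 1 satisfies
$$I(\pi^2_*;\mathcal V^1)+I(\pi^1_*;\mathcal V^2)=\mathcal O_*(1).$$

*Proof.* Given in §A.8. □

The dependence of $T$ on $\epsilon$ is optimal up to logarithms, by Lemma 5.5. We have not optimized the other factors. Our upper bounds require a generative model and players who follow the protocol. We do not determine how much of the additive term $4(D-1)$ is necessary.

## 5. Proof Sketch

We derive both theorems from six lemmas, which are proved in §A. By symmetry, it suffices to treat player 1.

### 5.1. Proof of Theorem 4.3

In the corrected run, let $\widetilde{\mathcal V}$ be her view, including the delivered bits, and let $\widetilde\pi$ be her output. Let $\mathcal D$ be her part of the batch, namely her actions and the outcomes in line 3 of Algorithm 1.

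**Lemma 5.1.** Given $(P,\mathcal D,\widetilde\pi)$, the view $\widetilde{\mathcal V}$ can be sampled exactly by a procedure that sees only $(\mathcal D,\widetilde\pi)$ and makes at most $T$ draws from the distributions in $W$.

**Lemma 5.2.** For every prior on $\kappa$-nondegenerate games,
$$I(P;\mathcal D)\le Sn(D-n)_+\log M+\mathcal O\big(SnD\log(nD/\kappa)\big).$$

**Lemma 5.3.** For every game, $\mathbb E[\operatorname{gap}^1(\widetilde\pi)]\le3\epsilon/4$. Moreover, $I(\widetilde\pi;\mathcal D\,|\,P)=\mathcal O(SnD\log n)$.

Accuracy follows from Lemmas 3.1(a) and 5.3, since gaps are at most 1. Views and outputs can be written with $\mathcal O(T\log(nD))$ bits. Lemma 3.1(a) and Fano's inequality therefore give
$$H(\mathcal V^1\,|\,\widetilde{\mathcal V})+H(\widetilde\pi\,|\,\widehat\pi^1)=\mathcal O(\log(nD)). \tag{5.1}$$

By the chain rule and Lemma 5.1,
$$I(P;\widetilde{\mathcal V})\le I(P;\mathcal D)+H(\widetilde\pi)+I(W;\widetilde{\mathcal V}\,|\,\mathcal D,\widetilde\pi).$$
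Lemma 5.2 bounds the first term. The second is at most $S(n-1)\log(R+1)$. By Lemmas 5.1 and B.2, the third is at most $2(D-1)\log T+\mathcal O_*(1)$. Together with (5.1), this proves (4.1).

The output is part of the view, so
$$I(P;\mathcal V^1\,|\,W,\widehat\pi^1)=I(P;\mathcal V^1\,|\,W)-I(P;\widehat\pi^1\,|\,W).$$
By (5.1), this is at most $I(P;\widetilde{\mathcal V}\,|\,W,\widetilde\pi)+\mathcal O(\log(nD))$. Lemma 5.1 gives
$$I(P;\widetilde{\mathcal V}\,|\,W,\widetilde\pi)=I(P;\mathcal D\,|\,W,\widetilde\pi)\le I(P,\widetilde\pi;\mathcal D\,|\,W)=I(P;\mathcal D\,|\,W)+I(\widetilde\pi;\mathcal D\,|\,P).$$
Apply Lemma 5.2 to the conditional prior given $W$, and apply Lemma 5.3 to the last term. This proves (4.2). □

### 5.2. Proof of Theorem 4.4

The key point is that fixing any mixtures of the opponent's actions leaves the minimax policy of player 1 free to move in every direction. The information in her output therefore adds to the information in her observations.

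At $P_0$, the vector $u_s$ is not constant, since otherwise $Q_s$ would be constant. Fix $e_s\in\mathbb R^D$ with $\mathbf 1^\top e_s=0$ and $u_s^\top e_s=1$.

**Lemma 5.4.** On a small enough ball $\mathcal B$, Assumption 4.2 holds and $V^*,\pi^1_*,\pi^2_*$ are smooth functions of $P$. Moreover:

(a) There is $c>0$ such that $\operatorname{gap}^1(\pi)\ge c\|\pi-\pi^1_*(P)\|$ for all $P\in\mathcal B$ and all $\pi$.

(b) For each $s$, fix an action $a_s$ and a distribution $\lambda_s$ on $[n]$. Consider the directions
$$\dot P(\cdot\,|\,s,a,b)=\mathbb 1\{a=a_s\}\,z_s(b)\,e_s,\qquad\lambda_s^\top z_s=0. \tag{5.2}$$
The derivative of $\pi^1_*$ at $P_0$ maps this space bijectively onto the tangent space of policies.

Put
$$\ell=\log(1/\epsilon),\qquad m_0=\lfloor\epsilon^{-2}\ell^{-4}\rfloor,\qquad\eta=\epsilon\ell^3.$$

**Lemma 5.5.** With probability $1-\mathcal O_*(1/\ell)$, the protocol plays every triple $(s,a,b)$ at least $m_0$ times.

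For a family $\lambda=(\lambda_{s,a})$ of distributions on $[n]$, define
$$\Phi_\lambda(P)=\Big(\pi^1_*(P),\ \Big(\sum_b\lambda_{s,a}(b)P(\cdot\,|\,s,a,b)\Big)_{s,a}\Big).$$

**Lemma 5.6.** Uniformly in $\lambda$, the preimage under $\Phi_\lambda$ of any ball of radius $\mathcal O_*(\eta)$ has prior mass $\mathcal O_*(\eta^{S(n-1)+Sn(D-1)})$. The preimage of such a ball under $\pi^1_*$ has prior mass $\mathcal O_*(\eta^{S(n-1)})$.

In each case, we use the view to construct a set of prior mass $\mathcal O_*(\eta^{S\Lambda'})$ that contains $P$ with probability $1-\mathcal O_*(1/\ell)$. Lemma B.3 then gives
$$I(P;\mathcal V^1)\ge\big(1-\mathcal O_*(1/\ell)\big)\big(S\Lambda'\log(1/\eta)-\mathcal O_*(1)\big)-\log2=S\Lambda'\ell-\mathcal O_*(\log\ell).$$

*Case 1.* Lemma 5.4(a) and Markov's inequality give $\|\widehat\pi^1-\pi^1_*(P)\|\le\eta$ with probability $1-\mathcal O_*(\ell^{-3})$. If $D\le n$, the second part of Lemma 5.6 finishes the proof.

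Suppose $D>n$, and let $\mathbf e_o$ be the unit vector of outcome $o$. Summing over the first $m_0$ plays of $(s,a)$, or over all of them if there are fewer, set
$$\widehat p_{s,a}=\frac1{m_0}\sum_t\mathbf e_{o_t},\qquad\lambda_{s,a}(b)=\frac1{m_0}\sum_t\mathbb 1\{b_t=b\}.$$
The vectors $\mathbf e_{o_t}-P(\cdot\,|\,s,a,b_t)$ are martingale differences. Hence
$$\mathbb E\Big\|\widehat p_{s,a}-\sum_b\lambda_{s,a}(b)P(\cdot\,|\,s,a,b)\Big\|^2\le\frac1{m_0}=\mathcal O(\eta^2\ell^{-2}). \tag{5.3}$$
On the event of Lemma 5.5, each $\lambda_{s,a}$ is a distribution. With the required probability, $P$ therefore belongs to
$$\big\{P':\ \|\Phi_{\lambda'}(P')-(\widehat\pi^1,\widehat p)\|\le2\eta\ \text{ for some }\lambda'\big\},$$
which is determined by the view. The families $\lambda'$ have an $\eta$-net of size $\mathcal O_*(\eta^{-Sn(n-1)})$, and $\Phi_{\lambda'}$ is Lipschitz in $\lambda'$. By Lemma 5.6, the set has mass
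$$\mathcal O_*\big(\eta^{S(n-1)+Sn(D-1)-Sn(n-1)}\big)=\mathcal O_*(\eta^{S\Lambda}).$$

*Case 2.* Sum instead over the first $m_0$ rounds at $s$, and set
$$\widehat p_{s,a}=\frac1{m_0}\sum_t\frac{\mathbb 1\{a_t=a\}}{x_t(a)}\,\mathbf e_{o_t}.$$
Given the past and $b_t$, each summand has mean $P(\cdot\,|\,s,a,b_t)$ and second moment at most $1/c_0$. Thus (5.3) holds with an extra factor $1/c_0$ and with $\lambda_{s,a}$ the same for all $a$. The net now has size $\mathcal O_*(\eta^{-S(n-1)})$, which gives mass $\mathcal O_*(\eta^{Sn(D-1)})$.

*Case 3.* Player 1 estimates each $P(\cdot\,|\,s,a,b)$ from its first $m_0$ plays. With the required probability, this locates $P$ in a ball of radius $\eta$ in dimension $Sn^2(D-1)$. □

## A. Proofs of Propositions and Lemmas

### A.1. Proof of Lemma 3.1

Before any flip of $Y$, a trial has both outcomes equal to 1 with probability $w_{11}w_{22}$ if $X=Y$, and $w_{12}w_{21}$ otherwise. Consider a successful block, and let $E=X\oplus Y$ and $E'=X'\oplus Y'$. These bits are independent, with a common mean $q$. The pair $(E,E')$ is independent of $(X,X')$, and it is also independent of $(Y,Y')$. The block is erased exactly when $E\ne E'$.

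(b) Given player 1's coins and the outcomes of the blocks, the labels of the successful blocks are i.i.d. The event that the sets are empty does not depend on $c$. Otherwise, by exchangeability, $(I_0,I_1)$ is a uniform ordered pair of disjoint $m$-sets of successful blocks, for either value of $c$. This proves the first claim.

In an erased block, $(E,E')$ is equally likely to be $(0,1)$ or $(1,0)$. Given what player 2 sees through line 3, the bits $X_i$ of erased blocks are therefore uniform, mutually independent, and independent of the other blocks. They hide $z_{1-c}$ perfectly in line 4. The rounds that carry a message add nothing, since their law depends only on that message, the calibration and $W$.

(a) By Hoeffding's inequality, a frequency based on $m$ rounds is within $\kappa/16$ of its mean except with probability $2e^{-m\kappa^2/128}$. Suppose this holds for the four calibration estimates. Then $|\widehat\Delta-\Delta|\le\kappa/4$, so $\widehat\Delta$ has the correct sign. Since
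$$\Delta=(w_{11}-w_{21})w_{22}-(w_{12}-w_{22})w_{21},$$
some $b$ has $|w_{1b}-w_{2b}|\ge\kappa/2$. The chosen $b$ thus has estimated difference at least $3\kappa/8$. A message is decoded correctly whenever its frequency is within $\kappa/16$ of its mean. The other direction is symmetric.

Each block is clear with probability at least $\kappa^4/2$, and erased with probability at least $\kappa^4/2$. By the Chernoff bound, there are $m$ blocks of each type except with probability $2e^{-m/4}$. Also,
$$q=\frac12-\frac{|\Delta|}{2(w_{11}w_{22}+w_{12}w_{21})}\le\frac12-\frac\kappa4.$$
In a clear block, $X\ne Y$ with probability $q^2/(q^2+(1-q)^2)\le q$. The majority is therefore wrong with probability at most $e^{-m\kappa^2/8}$.

The total error probability is $\mathcal O(Te^{-m\kappa^2/128})$, which is at most $\epsilon/(4T)$ for large $C$. □

### A.2. Proof of Lemma 5.1

First treat messages and transfers as ideal operations. Condition on $P$, all hidden coins and all batch outcomes. This fixes $\mathcal D$ and $\widetilde\pi$, while player 1's contributions to the hidden coins remain uniform. By Fact 2.1, her records of the two secure evaluations can be sampled from these contributions and $(\mathcal D,\widetilde\pi)$.

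It remains to fill in the corner rounds. In the corrected run, they do not affect the bits that the ideal operations deliver. The procedure first performs the calibration. It then executes each message, playing both roles, with the bit in player 1's record. It executes each transfer with her recorded $(z_0,z_1)$ and with $c=0$. The calls use fresh randomness, so Lemma 3.1(b) shows that the joint law is correct.

For player 2, the procedure uses his recorded $(c,z_c)$ and sets $z_{1-c}=0$. □

### A.3. Proof of Lemma 5.2

Given $(P,\sigma)$, the batches at different states are independent. The batch $\mathcal D_s$ at $s$ consists of $N$ independent draws from
$$\mu_s(a,o)=\sum_b\sigma_s(a,b)P(o\,|\,s,a,b)\ge\frac{\kappa}{4n}.$$
Lemma B.2 and $N=M^2$ give
$$I(P,\sigma;\mathcal D)\le\sum_sI(\mu_s;\mathcal D_s)\le S(nD-1)\log M+\mathcal O\big(SnD\log(nD/\kappa)\big). \tag{A.1}$$

We now subtract the information spent on the masks. Split the variables in (3.1) into $U'$, those with $b\le d$, and $U''$, the others. There are $S(nd-1)$ variables in $U'$, and $U''$ determines $\sigma_s(a,b)$ for $b>d$.

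Given $(P,U'')$, the vector $(\sigma_s(a,b))_{b\le d}$ is recovered from $\mu_s(a,\cdot)$ by subtracting known terms and applying a pseudoinverse. By Assumption 4.1, this pseudoinverse has norm at most $1/\kappa$. The empirical distribution $\widehat\mu_s$ satisfies $\mathbb E\|\widehat\mu_s-\mu_s\|\le1/M$. Applying the same map to $\widehat\mu_s$ and rounding gives an integer estimate of each variable in $U'$, with mean absolute error at most $2\Gamma/\kappa$. By Lemma B.1,
$$I(\sigma;\mathcal D\,|\,P)\ge I(U';\mathcal D\,|\,P,U'')\ge S(nd-1)\log M-\mathcal O\big(Snd\log(n/\kappa)\big). \tag{A.2}$$
Subtract (A.2) from (A.1) and use $D-d=(D-n)_+$. □

### A.4. Proof of Lemma 5.3

Given $\sigma$, the number $N'$ of plays of a triple in the batch is binomial, with success probability at least $1/\Gamma$. Each entry of $\widehat P$ thus has mean squared error at most $\mathbb E[1/(1+N')]\le\Gamma/N$, and mean absolute error at most $2n/M$.

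The entries of $\Gamma Z/M$ are within $\Gamma/M$ of those of $\widehat P$. Projection is nonexpansive, so each distribution in $\bar P$ is within $D\Gamma/M\le2Dn^3/M$ of its counterpart in $\widehat P$ in $\ell_1$ norm. Hence
$$\xi=\max_{s,a,b}\|\bar P(\cdot\,|\,s,a,b)-P(\cdot\,|\,s,a,b)\|_1\quad\text{satisfies}\quad\mathbb E\xi\le\frac{4SDn^3}M\le\frac{(1-\gamma)\epsilon}4.$$

By contraction, the values of any pair of policies in $P$ and $\bar P$ differ by at most $\xi/(1-\gamma)$. Rounding moves a policy by at most $2n/R$ in $\ell_1$ norm at each state, which changes values by at most $\epsilon/8$. The expected gap is therefore at most $2\mathbb E\xi/(1-\gamma)+\epsilon/4\le3\epsilon/4$.

For the second claim, let $Z^0=\lfloor(\lfloor MP\rfloor+\tau)/\Gamma\rfloor$. For integers $i,j$,
$$\mathbb E_\tau\big|\lfloor(i+\tau)/\Gamma\rfloor-\lfloor(j+\tau)/\Gamma\rfloor\big|=|i-j|/\Gamma.$$
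Each entry of $Z-Z^0$ thus has mean absolute value at most $(1+2n)/\Gamma\le2/n$. By Lemma B.1, its entropy is $\mathcal O(n^{-1}\log n)$. The shift $\tau$ is independent of $(P,\mathcal D)$, and $\widetilde\pi$ is a function of $Z$. Summing over the $Sn^2D$ entries gives
$$I(\widetilde\pi;\mathcal D\,|\,P)\le I(\widetilde\pi;\mathcal D\,|\,P,\tau)\le H(Z\,|\,P,\tau)=\mathcal O(SnD\log n).\qquad\square$$

### A.5. Proof of Lemma 5.4

Let $(x_s,y_s)$ be the equilibrium of $Q_s$. Full support gives
$$x_s^\top Q_s=V^*(s)\mathbf 1^\top,\qquad Q_sy_s=V^*(s)\mathbf 1. \tag{A.3}$$
The square system $Q_sy=v\mathbf 1$, $\mathbf 1^\top y=1$ in the unknowns $(y,v)$ is nonsingular. Indeed, a homogeneous solution $(\zeta,v)$ has $v=x_s^\top Q_s\zeta=0$. Then $y_s+t\zeta$ is optimal for small $t$, so $\zeta=0$. The transposed system is nonsingular for the same reason.

Every matrix near $Q_s$ consequently has positive equalizing strategies that depend smoothly on the matrix. By complementary slackness, they are its only optimal strategies. The derivative of the value at $Q_s$ in direction $\dot Q$ is $x_s^\top\dot Qy_s$. The Jacobian of (2.1) in $V^*$ is thus $\mathrm{Id}-\gamma\Pi$ for a stochastic matrix $\Pi$. The implicit function theorem gives the first assertion.

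(a) Put $v=Q_s^\top(\pi(\cdot\,|\,s)-x_s)$. The worst-case value of $\pi$ is at most $V^*$ everywhere. Its Bellman equation then bounds it at $s$ by $V^*(s)+\min_bv(b)$. Since $y_s^\top v=0$,
$$\operatorname{gap}^1(\pi)\ge-\min_bv(b)\ge\min_by_s(b)\cdot\|v\|_\infty.$$
The matrix $Q_s^\top$ is injective on vectors with sum zero. Compactness of $\mathcal B$ gives a uniform constant.

(b) Both spaces have dimension $S(n-1)$, so it suffices to prove injectivity. Suppose that $\dot x_s=0$ for all $s$. Differentiating the first identity in (A.3) gives, for every $s$ and $b$,
$$\dot V(s)=x_s(a_s)z_s(b)+\gamma\sum_{a,o}x_s(a)P_0(o\,|\,s,a,b)\,\dot V(f(s,o)).$$
Average over $b\sim\lambda_s$. The first term on the right vanishes, so $\|\dot V\|_\infty\le\gamma\|\dot V\|_\infty$. Hence $\dot V=0$, and then $z_s=0$ for every $s$. □

### A.6. Proof of Lemma 5.5

Fix a triple $(s,a,b)$. Let $\dot P$ equal $e_s$ at this triple and zero elsewhere. This direction has the form (5.2), with $\lambda_s$ a point mass at an action other than $b$. By Lemma 5.4(b), the derivative of $\pi^1_*$ in this direction is nonzero at $P_0$.

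Take $P$ in the support of the prior, $h=\epsilon\ell$ and $P'=P+h\dot P$. For small $\epsilon$, we have $P'\in\mathcal B$. If $\mathcal B$ is small enough, continuity of the derivative gives $\|\pi^1_*(P')-\pi^1_*(P)\|\ge2c'h$ for a constant $c'>0$.

Draw in advance an i.i.d. sequence of outcomes for each triple, to be used in order. Let $F$ be the event that $(s,a,b)$ is played fewer than $m_0$ times and $\|\widehat\pi^1-\pi^1_*(P)\|<c'h$. It depends on the sequence for $(s,a,b)$ only through its first $m_0$ entries. Since kernels in $\mathcal B$ are bounded away from zero, Pinsker's inequality gives
$$|\mathbb P_P(F)-\mathbb P_{P'}(F)|=\mathcal O_*(h\sqrt{m_0})=\mathcal O_*(1/\ell).$$

Under either game, Lemma 5.4(a) and Markov's inequality show that the output is at distance less than $c'h$ from that game's minimax policy, except with probability $\mathcal O_*(\epsilon/h)=\mathcal O_*(1/\ell)$. Under $P'$, this gives $\mathbb P_{P'}(F)=\mathcal O_*(1/\ell)$. Under $P$, it bounds the probability of fewer than $m_0$ plays by $\mathbb P_P(F)+\mathcal O_*(1/\ell)$. A union bound over the triples finishes the proof. □

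### A.7. Proof of Lemma 5.6

Let $k=S(n-1)+Sn(D-1)$. The second component of $\Phi_\lambda$ is linear, and its derivative is onto the tangent space of the product of simplices. Its kernel contains the directions (5.2) with $a_s=1$ and $\lambda_s=\lambda_{s,1}$. By Lemma 5.4(b), the derivative $J_\lambda$ of $\Phi_\lambda$ at $P_0$ has rank $k$.

By compactness, the $k$-th singular value of $J_\lambda$ is at least some $2c''>0$ for all $\lambda$. Shrink $\mathcal B$ so that the derivative of $\Phi_\lambda$ stays within $c''$ of $J_\lambda$ in operator norm. This choice is independent of $\lambda$, because only the first component is nonlinear.

On each slice of $\mathcal B$ parallel to $(\ker J_\lambda)^\perp$, we then have
$$\|\Phi_\lambda(P)-\Phi_\lambda(P')\|\ge c''\|P-P'\|.$$
The preimage therefore meets each such $k$-dimensional slice in a set of diameter $\mathcal O_*(\eta)$. Fubini's theorem gives mass $\mathcal O_*(\eta^k)$. The same argument applies to $\pi^1_*$, whose derivative has rank $S(n-1)$. □

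### A.8. Proof of Proposition 4.5

For the analysis, add an independent uniform variable on $[0,1)$ to each $U_{s,a,b}$. Let $\sigma^\circ$ and $\mu^\circ$ be the resulting versions of the masks and of the distributions in §A.3. The law of $\sigma^\circ$ is uniform on a box that does not depend on $\epsilon$, and $\|\mu-\mu^\circ\|=\mathcal O_*(1/M)$.

Put $L=(W,\mu^\circ,\pi^1_*)$. By (5.1), Lemma 5.1 and the chain rule,
$$I(\pi^2_*;\mathcal V^1)\le I(\pi^2_*;L)+I(P,\sigma;\mathcal D\,|\,L)+H(\widetilde\pi\,|\,\pi^1_*)+\mathcal O_*(1).$$
The second term is at most $N\sum_s\mathbb E\,\mathrm{KL}(\mu_s\|\mu_s^\circ)=\mathcal O_*(1)$. For the third, Lemmas 5.3 and 5.4(a) give $\mathbb E\|R\widetilde\pi-R\pi^1_*\|=\mathcal O_*(1)$, so Lemma B.1 bounds it by $\mathcal O_*(1)$. The first term does not depend on $\epsilon$, and it remains to show that it is finite.

We claim that $(P,\sigma^\circ)\mapsto(W,\mu^\circ,\pi^1_*,\pi^2_*)$ has surjective derivative at $P_0$, for every $\sigma^\circ$ in the closed box. It suffices to move each component in every tangent direction while fixing the earlier ones.

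1. Perturbing the corner moves $W$.
2. Perturbing $\sigma^\circ$ moves the action marginals of $\mu^\circ$. Perturbing $P(\cdot\,|\,s,a,3)$ moves its conditional outcome distributions. Neither changes $W$.
3. The directions (5.2) with $a_s=3$ and $\lambda_s\propto\sigma_s^\circ(3,\cdot)$ fix $W$ and $\mu^\circ$. They move $\pi^1_*$ in every direction.
4. Fix $s$ and $\zeta\in\mathbb R^n$ with $\mathbf 1^\top\zeta=0$. Let $G_t$ be the identity matrix with $t\zeta$ added to its third column. For every $a$, multiply the $D\times n$ matrix $P(\cdot\,|\,s,a,\cdot)$ on the right by $G_t$, and replace $\sigma^\circ_s(a,\cdot)$ by $G_t^{-1}\sigma^\circ_s(a,\cdot)$. This fixes $W$ and $\mu^\circ$. By (A.3), it also fixes $V^*$ and $\pi^1_*$, and replaces $y_s$ by $G_t^{-1}y_s$. The derivative of the latter is $-y_s(3)\zeta$.

This proves the claim. By compactness, the derivative remains surjective for $P$ in a small ball. A submersion maps a bounded, compactly supported density to another such density. Hence $(L,\pi^2_*)$ and both its marginals have finite differential entropy, and $I(\pi^2_*;L)<\infty$. The other player is symmetric. □

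## B. Proofs of Auxiliary Lemmas

**Lemma B.1.** If $X$ is integer valued and $\mathbb E|X|\le t$ for some $t>0$, then $H(X)\le t\log(1+1/t)+\log(1+2t)$.

*Proof.* Entropy is at most the cross entropy with the distribution $(1+2t)^{-1}(1+1/t)^{-|x|}$ on the integers. □

**Lemma B.2.** Let $\theta$ be a random tuple of $j$ distributions on $k\ge2$ points, with all entries at least $c$. Let $Y$ be any random variable. Suppose that $X$ is produced by a randomized procedure that sees $Y$ and makes at most $T$ adaptively chosen, fresh draws from these distributions. Then
$$I(\theta;X\,|\,Y)\le\tfrac12j(k-1)\log T+\mathcal O\big(jk\log(k/c)\big).$$

*Proof.* In each distribution, round the first $k-1$ entries down to multiples of $h=c/(2k\sqrt T)$ and add the remainder to the last entry. The result $\bar\theta$ takes at most $(1+1/h)^{j(k-1)}$ values and has entries at least $c/2$.

The KL divergence of a draw under $\theta$ from a draw under $\bar\theta$ is at most their $\chi^2$ divergence, which is at most $2k^2h^2/c\le1/T$. By the chain rule for divergence, $I(\theta;X\,|\,Y,\bar\theta)\le1$. Therefore $I(\theta;X\,|\,Y)\le H(\bar\theta)+1$. □

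**Lemma B.3.** Suppose that $\mathcal V$ determines a set $\mathcal E(\mathcal V)$ of prior mass at most $v<1$, and that $P\in\mathcal E(\mathcal V)$ with probability at least $1-\alpha$. Then $I(P;\mathcal V)\ge(1-\alpha)\log(1/v)-\log2$.

*Proof.* The event has probability at least $1-\alpha$ under the joint law and at most $v$ under the product of the marginals. Apply the data processing inequality to its indicator. □
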